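# Adjacency on the lot-sizing polytope with continuous start-up costs is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Escalante, Marenco and Varaldo gave sufficient conditions for adjacency and for non-adjacency on the $p$-period lot-sizing polytope with continuous start-up costs and unit capacity. We study how far such conditions can be extended. Although linear optimization over this polytope is a shortest path problem, we show that deciding adjacency is $\mathsf P$-complete, even when every demand equals $1/2$. For arbitrary rational demands, adjacency has a strongly polynomial test if and only if feasibility of linear programs has one. If all demands lie in $[\delta,1-\delta]$ and $\delta p$ is large enough, we construct an edge such that every integer cost vector exposing it has an entry of absolute value $2^{\Omega(\delta p)}$. In contrast, when all demands are below $1$ and their sum exceeds $p-1$, we characterize adjacency by a combinatorial rule.

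**Keywords** Lot-sizing · Continuous start-up · Adjacency · P-completeness

## 1 Introduction

We study the edges of a polytope arising in single-item production planning. A machine of capacity $1$ must meet demands $d_t\ge 0$ over the periods $T=\{1,\dots,p\}$. It pays a *continuous start-up* whenever it works in a period without having been saturated in the preceding one. This kind of cost goes back to a model of Toledo et al. (2008) for water pumps.

We use the formulation of Escalante et al. (2015), with production variables $x_t$, set-up variables $y_t$ and start-up variables $a_t$. Writing $x_{1t}=\sum_{k\le t}x_k$ and $d_{1t}=\sum_{k\le t}d_k$, it reads

$$
\begin{aligned}
0\le x_t&\le y_t && t\in T, &&\text{(1a)}\\
a_1&=y_1, && &&\text{(1b)}\\
a_{t+1}&\ge y_{t+1}-x_t && t\in T\setminus\{p\}, &&\text{(1c)}\\
x_{1t}&\ge d_{1t} && t\in T, &&\text{(1d)}\\
y_t,a_t&\in\{0,1\} && t\in T. &&\text{(1e)}
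\end{aligned}
$$

Let $\mathcal S$ be the set of solutions and $P=\operatorname{conv}(\mathcal S)$. Two extreme points $u\neq v$ are *neighbors* if the segment $[u,v]$ is a face of $P$. The *adjacency problem* asks whether this holds, given rational demands and the two points. A vector $c$ *exposes* a face if that face is the set of minimizers of $cw$ over $w\in P$.

Escalante et al. (2015, Sect. 3) characterize the extreme points of $P$ and identify several families of neighbors and non-neighbors. Their adjacency proofs exhibit objective functions which, after scaling, have integer coefficients of absolute value at most $p^2$. It is natural to ask whether these families extend to a simple general criterion, and whether such objective functions suffice for all edges. We prove the following.

- Adjacency of two 0/1 extreme points encodes an arbitrary linear system (Theorem 1). The adjacency problem is $\mathsf P$-complete even for constant demands (Theorem 2). For general demands it is equivalent to linear programming feasibility under strongly polynomial reductions (Theorem 3).
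- In every instance with demands in $[\delta,1-\delta]$ and $\delta p$ large enough, some edge requires integer costs of size $2^{\Omega(\delta p)}$ (Theorem 4).
- A simple criterion exists if all demands are below $1$ and $d_{1p}>p-1$ (Theorem 5). For each fixed $\varepsilon>0$, the problem is already $\mathsf P$-complete under the condition $d_{1p}\ge p-p^{\varepsilon}$ (Theorem 2).

The closest other work on lot-sizing is that of Pereira and Wolsey (2001), who give a linear-time adjacency test for the uncapacitated Wagner–Whitin polyhedron. Non-adjacency is NP-complete for traveling salesman polytopes (Papadimitriou 1978), knapsack and set covering polytopes (Matsui 1994), and multilinear polytopes (Del Pia and Xu 2026). In those cases optimization is NP-hard as well. De Loera and Onn (2006) and Průša and Werner (2015) encode general linear programs in three-way transportation polytopes and local marginal polytopes, respectively. Our reductions are in their spirit, but concern the edges of a polytope over which optimization is a shortest path problem. Large coefficients are known to occur for general 0/1 polytopes (see Ziegler 2000). We know of no earlier hardness result for adjacency on a lot-sizing polytope with uniform capacity.

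Section 2 gives a polynomial adjacency test and constructs the faces of $P$ that we need. Section 3 proves the lower bounds, and Sect. 4 treats high demands. Section 5 lists open problems, and the Appendix illustrates the main construction.

## 2 Faces of $P$ for general demands

We write convex combinations in the language of probability. Every random object takes finitely many values, each with positive probability. We repeatedly use the following fact:

$$
\text{if } U\ge V \text{ always and } \mathrm EU=\mathrm EV, \text{ then } U=V \text{ always.}\tag{2}
$$

### 2.1 An adjacency test by linear programming

We start with a standard observation.

**Lemma 1** *For extreme points $u\ne v$ of $P$, the following are equivalent:*

*(i) $u$ and $v$ are neighbors;*

*(ii) every random point of $P$ with mean $(u+v)/2$ always lies in $[u,v]$;*

*(iii) every random extreme point with mean $(u+v)/2$ always lies in $\{u,v\}$.*

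*Proof* The definition of a face gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. The midpoint is a convex combination, with positive weights, of all the extreme points of the smallest face containing it. Hence (iii)$\Rightarrow$(i). □

We use *strongly polynomial* in the sense of Grötschel et al. (1988), with rational numbers given as pairs of integers. The next result rests on the classical structure of extreme production plans (Florian and Klein 1971).

**Proposition 1** *Given rational demands and extreme points $u\neq v$, one can construct in strongly polynomial time $6p-2$ systems of linear inequalities such that $u$ and $v$ are neighbors if and only if all the systems are infeasible.*

*Proof* Put $d_{10}=0$ and $\Lambda=\{d_{1k}+i: 0\le k\le p,\ i\in\mathbb Z\}\cap[0,p]$. Every extreme point has $x_{1t}\in\Lambda$ for all $t$. Otherwise, shift by a small amount all cumulative productions congruent to $x_{1t}$ modulo $1$. Integer productions do not change, fractional ones remain fractional, and the affected demand constraints are slack. The shift is thus feasible in both directions, a contradiction.

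Build an acyclic network with source $(0,0,0)$ and nodes $(t,\lambda,e)\in T\times\Lambda\times\{0,1\}$ with $\lambda\ge d_{1t}$. Join $(t-1,\lambda,e)$ to $(t,\lambda',e')$ by an arc labeled $(x_t,y_t,a_t)$ whenever

$$
y_t,a_t\in\{0,1\},\qquad 0\le x_t=\lambda'-\lambda\le y_t,\qquad e'=\lfloor x_t\rfloor,\qquad a_t\ge y_t-e,
$$

where the last relation must be an equality if $t=1$. Paths from the source to layer $p$ give points of $\mathcal S$, including all extreme points. In particular, linear optimization over $P$ is a shortest path problem.

For a nonnegative flow $f$ from the source to layer $p$, let $|f|$ be its value and let $Bf\in\mathbb R^{3p}$ collect the flow-weighted sums of the labels in each period. By path decomposition, $P=\{Bf:|f|=1\}$. Let $c$ range over a basis of the orthogonal complement of $v-u$ and the negatives of its members. For each $c$, ask for two such flows satisfying

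$$
B(f+f')=(|f|+|f'|)\,\frac{u+v}{2},\qquad c\,(Bf-|f|u)\ge1 .
$$

Flows can be scaled. Hence one of these systems is feasible exactly when a point of $P$ outside $[u,v]$ has positive weight in a representation of the midpoint. Lemma 1 completes the proof. □

### 2.2 Faces defined by walks

Forbidding start-ups allows us to tie consecutive periods together. The following definition describes the resulting faces.

**Definition 1** A *scheme* is a sequence of steps $j=1,\dots,N$. Step $j$ has a positive integer *length* $\ell_j$ and a real *floor* $b_j$, and is either *discrete* or *continuous*. The first step is discrete, and continuous steps have length $1$.

A *sign vector* is a vector $\sigma\in[-1,1]^N$ with $\sigma_j\in\{-1,1\}$ at every discrete step. Its *positions* are $X_j=\sum_{i\le j}\ell_i\sigma_i$, with $X_0=0$. It is a *walk* if $X_j\ge b_j$ for all $j$.

Each scheme comes with a *reference walk* $\bar\sigma\in\{-1,1\}^N$ such that $-\bar\sigma$ is also a walk. A random walk $\sigma$ is *balanced* if $\mathrm E\sigma=0$; its steps need not be independent. The scheme is *rigid* if every balanced random walk always lies in $\{\bar\sigma,-\bar\sigma\}$.

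The existence of $\bar\sigma$ implies $b_j\le0$. We say that the scheme has *width* $W\in\mathbb Z$ if $\ell_j\le W$ and $b_j\ge-W$ for all $j$.

A *layout* assigns to the steps disjoint intervals of periods $B_1,\dots,B_N$, in this order, with $|B_j|=\ell_j$. We call them *blocks*. Each remaining period is declared *idle* or *full*, and period $1$ is full. A layout defines an injective affine map $\sigma\mapsto w(\sigma)=(x,y,a)$ as follows.

| Period $t$ | $x_t$ | $y_t$ | $a_t$ |
|---|---|---|---|
| idle | $0$ | $0$ | $1$ |
| full | $1$ | $1$ | $1$ |
| in $B_j$, $j$ continuous | $(1+\sigma_j)/2$ | $1$ | $1$ |
| in $B_j$, $j$ discrete | $(1+\sigma_j)/2$ | $(1+\sigma_j)/2$ | $1$ if $t=\min B_j$, else $0$ |

For every sign vector, $w(\sigma)$ satisfies all the constraints except possibly (1d). The layout *realizes* the scheme if a sign vector $\sigma$ is a walk exactly when $w(\sigma)$ satisfies (1d).

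**Lemma 2** *If a layout realizes a scheme, then $u=w(\bar\sigma)$ and $v=w(-\bar\sigma)$ are 0/1 extreme points of $P$. They are neighbors if and only if the scheme is rigid.*

*Proof* Both points belong to $\mathcal S\cap\{0,1\}^{3p}$, so they are extreme. Fix every coordinate that is constant in the table. In each discrete block, also impose $x_t=y_t$, and impose equality in (1c) for consecutive periods of the block. All these equations come from valid inequalities, so they define a face containing $u$ and $v$.

The equations make $x=y$ constant on each discrete block. The points of $\mathcal S$ in the face are therefore exactly the points $w(\sigma)$ with $\sigma$ a walk. It follows that random points of $\mathcal S$ with mean $(u+v)/2=w(0)$ correspond to balanced random walks. Since the first step is discrete, the only walks in $[-\bar\sigma,\bar\sigma]$ are $\pm\bar\sigma$. Now apply Lemma 1. □

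Every scheme can be realized if we may choose the demands.

**Proposition 2** *Every scheme is realized in an instance with $p=1+\sum_j\ell_j$, $d_1>0$ and $d_{1t}<t$ for all $t$.*

*Proof* Place the blocks consecutively after period $1$, and let $t_j=\max B_j$. Then $x_{1t_j}=(t_j+1+X_j)/2$. Define nondecreasing cumulative demands by

$$
d_{1t}=\max\Big(\{1/2\}\cup\{(t_j+1+b_j)/2: t_j\le t\}\Big).
$$

Since $x_{1t}$ is nondecreasing and at least $1$, (1d) is equivalent to $X_j\ge b_j$ for all $j$. Finally, $b_j\le0$ and $t_j\ge2$ give $d_{1t}<t$. □

If all steps are discrete, the demands may be prescribed.

**Proposition 3** *Let $0<\delta\le1/2$ and $\delta\le d_t\le1-\delta$ for all $t$. If $p\ge6NW/\delta$, then every scheme of width $W$ with $N$ steps, all discrete, is realized by some layout.*

*Proof* Round each $b_j$ up to the next integer congruent to $\ell_1+\dots+\ell_j$ modulo $2$, leaving it unchanged if it already is one. The walks do not change, so still $-W\le b_j\le0$.

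Given a layout, let $\bar x$ be the production vector of $w(0)$ and put

$$
h_t=2\big(\bar x_{1t}-\lceil d_{1t}\rceil\big),\qquad X(t)=2(x_{1t}-\bar x_{1t}).
$$

For a sign vector, $x_{1t}$ is an integer, so (1d) reads $X(t)\ge-h_t$. Within $B_j$, the value $X(t)$ lies between $X_{j-1}$ and $X_j$. It equals $X_j$ from the last period of $B_j$ until the next block begins.

We have $h_1=0$. The value $h$ changes by $0$ or $2$ in a full period, by $0$ or $-2$ in an idle period, and by $\pm1$ in a block period. Over $k$ consecutive periods, $\lceil d_{1t}\rceil$ grows by more than $k\delta-1$ and by less than $k(1-\delta)+1$. Thus $\lceil1/\delta\rceil$ consecutive full periods raise $h$ by at least $2$, and as many idle periods lower it by at least $2$.

For $j=1,\dots,N$, do the following:

1. Append full periods until $h\ge2W$.
2. Append $B_j$.
3. Append idle periods, possibly none, until $h=-b_j$.

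Throughout $B_j$ we have $W\le h\le3W+1$, and at its end $h\equiv b_j\pmod 2$. Hence the value $-b_j$ is reached exactly. One round uses at most $W+3W\lceil1/\delta\rceil\le5W/\delta$ periods, so the construction fits in the horizon. Declare all remaining periods full.

If (1d) holds, then the constraint at the end of round $j$ gives $X_j\ge b_j$. Conversely, consider a walk. Inside blocks, $X(t)\ge-W\ge-h_t$. After $B_j$ and before any further block, $X(t)=X_j\ge b_j\ge-h_t$. Before $B_1$, $X(t)=0\ge-h_t$. So (1d) holds. □

## 3 Lower bounds for the edges of $P$

We shall store the unknowns of a linear system as the probabilities of the possible positions of a balanced random walk. A floor constrains only the lowest positions. We therefore need a way to bring each position to the bottom in turn, without losing information.

### 3.1 Comparators

Fix a positive integer $M$. For $\theta\ge0$, let $\chi_\theta(X)$ be $1$ if $X>\theta$, $-1$ if $X<-\theta$, and $0$ otherwise.

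**Definition 2** Let $0\le\theta\le M$ and $-M\le\varphi\le0$, and let $r,s$ be integers with $|r|,|s|\le M$. The *comparator* $\Gamma(\theta,r,s,\varphi)$ consists of the following five discrete steps.

| Step | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Length | $6M$ | $3M$ | $12M$ | $6M-r$ | $3M+s$ |
| Floor | $-6M$ | $\theta-9M$ | $-\theta-9M$ | $-6M$ | $\varphi$ |

An entry position $X$ is *admissible* if $|X|\le M$ and $X\notin\{0,\theta,-\theta\}$. For $\alpha,\beta\in\{-1,1\}$, the signs

$$
(-\alpha,\,-\beta,\,\alpha,\,-\alpha,\,\beta)\tag{3}
$$

lead from $X$ through the positions

$$
X-6M\alpha,\quad X-6M\alpha-3M\beta,\quad X+6M\alpha-3M\beta,\quad X+r\alpha-3M\beta,\quad X+r\alpha+s\beta.\tag{4}
$$

The *standard signs* at an admissible $X$ are (3) with $\alpha=\chi_0(X)$ and $\beta=2\chi_\theta(X)-\chi_0(X)$. Thus $\beta=\alpha$ if $|X|>\theta$, and $\beta=-\alpha$ otherwise. The standard signs are odd functions of $X$.

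**Lemma 3** *(i) At an admissible entry position, the standard signs respect the first four floors.*

*(ii) Suppose that a balanced random walk enters the comparator at a position $X$ that is always admissible. Then its signs have the form (3), and $\mathrm E\chi_\theta(X)\ge0$. If $\mathrm E\chi_0(X)=\mathrm E\chi_\theta(X)=0$, its signs are standard.*

*Proof* By (4) and $|X|\le M$, signs of the form (3) respect the first four floors exactly when

$$
\alpha=1\Rightarrow X\ge0,\qquad (\alpha,\beta)=(1,1)\Rightarrow X\ge\theta,\qquad(\alpha,\beta)=(-1,1)\Rightarrow X\ge-\theta.\tag{5}
$$

This proves (i).

For (ii), call the five signs $\sigma_1,\dots,\sigma_5$, and put $\alpha=-\sigma_1$ and $\beta=-\sigma_2$. All of them have mean zero.

If $\alpha=1$ and $\sigma_3=-1$, the third position is at most $M-6M+3M-12M=-14M$, which is below its floor. Hence $\sigma_3\ge\alpha$ always, and $\sigma_3=\alpha$ by (2).

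If $\alpha=-1$ and $\sigma_4=-1$, the fourth position is at most $M-6M+3M-5M=-7M$, again below its floor. Hence $\sigma_4\ge-\alpha$, and $\sigma_4=-\alpha$ by (2).

If $\beta=1$ and $\sigma_5=-1$, the last position is at most $2M-3M-2M<\varphi$. In the same way, $\sigma_5=\beta$.

So the signs have the form (3). By (5) and admissibility,

$$
\alpha\le\chi_0(X),\qquad \alpha+\beta\le2\chi_\theta(X).
$$

Taking expectations and using (2) gives the remaining claims. □

### 3.2 Encoding a linear system

Fix $n\ge1$, and set

$$
M=6(n+1),\qquad z^*=2n+1,\qquad R=\{\pm1,\pm3,\dots,\pm z^*\}.
$$

We use positions $3z+\eta$ with $z\in R$ and $|\eta|\le2$. For $\theta\in\{0,6,\dots,6n\}$, these positions are admissible and $\chi_\theta(3z+\eta)=\chi_\theta(3z)$.

A random element $Z$ of $R$ is *symmetric* if $Z$ and $-Z$ have the same distribution. Define $\mu(Z)\in\mathbb R^n$ by

$$
\mu_k(Z)=\Pr(|Z|=2k-1),\qquad k=1,\dots,n.
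$$

Let $\rho$ be the cyclic permutation

$$
1\to3\to\dots\to z^*\to-1\to-3\to\dots\to-z^*\to1 .
$$

It satisfies $\rho(-z)=-\rho(z)$. For $\gamma\in[-1,1]$, consider the comparator

$$
\Gamma\big(6n,\,-3n,\,-3(n+2),\,-3z^*+\gamma\big).\tag{6}
$$

Here $r-s=6$ and $r+s=-3z^*-3$. The standard signs therefore lead from $3z+\eta$ to $3\rho(z)+\eta$. If $\rho(z)=-z^*$, the last floor requires $\eta\ge\gamma$. Otherwise it holds automatically.

For $g:R\to[-1,1]$, the *sweep for $g$* consists of $2n+2$ comparators (6), the $i$-th having $\gamma=g(\rho^{-i}(-z^*))$. With standard signs, a sweep entered at $3z+\eta$ ends at the same position. By Lemma 3(i), it respects all floors if and only if

$$
\eta\ge g(z).\tag{7}
$$

For a row vector $e\in[-1,1]^n$, define $g_e:R\to[-1,1]$ by $g_e(\pm z^*)=\pm1$ and

$$
g_e(2k-1)=\min\{1,2e_k+1\},\qquad g_e(1-2k)=\max\{-1,2e_k-1\}\qquad(k=1,\dots,n).
$$

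The two displayed values add up to $2e_k$. Hence

$$
\mathrm E\,g_e(Z)=e\,\mu(Z)\quad\text{for every symmetric } Z.\tag{8}
$$

If $e\in\{-1,0,1\}^n$, then $g_e$ takes only the values $\pm1$.

**Definition 3** The *test* for a matrix $A\in[-1,1]^{m\times n}$ consists of two parts:

(a) the comparators $\Gamma(6k,0,0,-M)$ for $k=0,\dots,n$;

(b) for each of the $2m$ rows $e$ of $A$ and $-A$, in turn: a unit step, the sweep for $g_e$, a second unit step, and the sweep for the zero function.

The *unit steps* have length $1$ and floor $-M$. They are continuous in general, and may be declared discrete if $A\in\{-1,0,1\}^{m\times n}$.

For $z\in R$, let $\tau(z)$ be the following sequence of signs, starting at position $3z$. It uses standard signs in every comparator, and the signs $g_e(z)$ and $-g_e(z)$ at the two unit steps of row $e$.

**Lemma 4** *(i) The sequence $\tau(z)$ respects all floors and ends at $3z$, and $\tau(-z^*)=-\tau(z^*)$. If $Z$ is symmetric, every comparator sign of $\tau(Z)$ has mean zero, and the two unit steps of row $e$ have means $\pm e\,\mu(Z)$.*

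*(ii) Suppose that a balanced random walk enters the test at $3Z$, where $Z$ takes values in $R$. Then $Z$ is symmetric, $A\mu(Z)=0$, and the signs in the test are $\tau(Z)$.*

*Proof* Part (i) follows from Lemma 3(i), (7) and (8), since the comparator signs of $\tau(z)$ are odd functions of $z$.

For (ii), Lemma 3 shows that each comparator in part (a) ends at $3Z$, and that $\mathrm E\chi_{6k}(3Z)\ge0$ for $k=0,\dots,n$. Every position of a balanced random walk has mean zero, and

$$
Z=\chi_0(3Z)+2\sum_{k=1}^n\chi_{6k}(3Z).
$$

So all these expectations vanish. This says that $\Pr(Z>2k)=\Pr(Z<-2k)$ for all $k$, that is, $Z$ is symmetric. By Lemma 3, the signs in part (a) are standard.

Now suppose that a sweep is entered at $3Z+\eta$, where $\eta$ is any random variable with $|\eta|\le2$. Each $\rho^i(Z)$ is symmetric, and the values of $\chi_0$ and $\chi_{6n}$ do not depend on $\eta$. Applying Lemma 3 to the comparators in order shows that all signs in the sweep are standard.

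Consider a row $e$ whose steps begin at $3Z$, and let $\xi,\xi'$ be the signs of its unit steps. By (7), the two sweeps give

$$
\xi\ge g_e(Z),\qquad \xi+\xi'\ge0 .
$$

By (2), $\xi'=-\xi$, so the next row also begins at $3Z$. By (8), $e\,\mu(Z)\le\mathrm E\xi=0$. Both $e$ and $-e$ occur as rows, hence $A\mu(Z)=0$. Finally, (2) gives $\xi=g_e(Z)$ for every row. □

We can now prove the main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $A\in[-1,1]^{m\times n}$ and consider the system*

$$
A\mu=0,\qquad\mu\ge0,\qquad\mu\ne0.\tag{9}
$$

*(i) There is an instance with $p\le Cmn^2$, $d_1>0$ and $d_{1t}<t$ for all $t$, and two 0/1 extreme points of its polytope that are neighbors if and only if (9) has no solution. The two points depend only on $m$ and $n$.*

*(ii) Let $A\in\{-1,0,1\}^{m\times n}$ and $0<\delta\le 1/2$. In every instance with $p\ge Cmn^2/\delta$ and all demands in $[\delta,1-\delta]$, one can construct from $A$ two 0/1 extreme points that are neighbors if and only if (9) has no solution.*

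*Proof* Take the scheme formed by $z^*$ discrete steps of length $3$ and floor $-M$, followed by the test for $A$. Its reference walk is $\bar\sigma=(\mathbf 1,\tau(z^*))$, which is valid by Lemma 4(i). The scheme has $O(mn)$ steps and width $12M$. A walk enters the test at $3Z$, where $Z\in R$ is the sum of its first $z^*$ signs.

Suppose that (9) has no solution. By Lemma 4(ii), every balanced random walk has $\mu(Z)=0$, so $Z=\pm z^*$ always. Its first $z^*$ signs are then equal and the others are $\tau(Z)$. Hence the scheme is rigid.

Suppose that (9) has a solution $\mu$, scaled so that $\sum_k\mu_k=1$. Take a symmetric $Z$ with $\mu(Z)=\mu$. For $z\in R$, choose $\kappa(z)\in\{-1,1\}^{z^*}$ with sum $z$, in such a way that $\kappa(-z)=-\kappa(z)$. By Lemma 4(i), $(\kappa(Z),\tau(Z))$ is a balanced random walk. It never equals $\pm\bar\sigma$, so the scheme is not rigid.

For (i), use continuous unit steps and apply Proposition 2 and Lemma 2. Only the floors depend on the entries of $A$, so the two points do not. For (ii), use discrete unit steps and apply Proposition 3 and Lemma 2. □

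*Remark 1* Let $A\mu=0$ express $\mu_1=\dots=\mu_n$, and let all demands be $1/2$. The resulting points are not neighbors. By Lemma 4(ii), any representation of their midpoint by points of $\mathcal S$, other than the trivial one, uses at least $2n$ points. Such a certificate of non-adjacency may therefore need $\Omega(p^{1/3})$ feasible solutions.

### 3.3 The complexity of the adjacency problem

**Theorem 2** *The adjacency problem is $\mathsf P$-complete under logarithmic-space reductions. It remains so for 0/1 extreme points under either of the following restrictions:*

*(i) $d_t=1/2$ for all $t$;*

*(ii) all demands are equal and below $1$, and $d_{1p}\ge p-p^\varepsilon$, where $\varepsilon>0$ is fixed.*

*Proof* Membership in $\mathsf P$ follows from Proposition 1. For hardness we start from the circuit value problem (Ladner 1975) and use its standard linear encoding (see Greenlaw et al. 1995).

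Take a circuit with NOT gates and with AND gates having two distinct inputs. Introduce a variable $\lambda\ge0$ and a variable $z_g\ge0$ for each input or gate $g$. Impose the following constraints:

- $z_g=\lambda$ for a true input, and $z_g=0$ for a false input;
- $z_g+z_h=\lambda$ if $g=\neg h$;
- $z_g\le z_h$, $z_g\le z_k$ and $z_h+z_k\le z_g+\lambda$ if $g=h\wedge k$.

By induction, the solutions are given by $z_g=\lambda\cdot\operatorname{value}(g)$. Add the equation $z_g=0$ for the output gate, and introduce slack variables. We obtain a system (9) with entries in $\{-1,0,1\}$ that has no solution exactly when the output is true.

Let the scheme in Theorem 1(ii) have $N$ steps and width $W$, and put $G=6NW$. For (i), take $\delta=1/2$ and $p=2G$. For (ii), fix an integer $k\ge\max\{2,1/\varepsilon\}$, and take $p=G^k$, $\delta=G^{1-k}$ and $d_t=1-\delta$. Then $p-d_{1p}=G\le p^\varepsilon$. Proposition 3 applies in both cases.

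The lengths, floors, reference signs and layout are generated with a constant number of polynomially bounded counters. Thus the reduction uses logarithmic space. □

Consequently, no general adjacency criterion for $P$ can be checked in $\mathsf{NC}$ unless $\mathsf P=\mathsf{NC}$. This covers, for instance, any criterion stating that a graph computable in logarithmic space is connected.

**Theorem 3** *The adjacency problem for arbitrary rational demands has a strongly polynomial algorithm if and only if feasibility of rational systems of linear inequalities has one. The same holds for its restriction to 0/1 extreme points.*

*Proof* One implication follows from Proposition 1. For the other, it suffices to decide whether $Hz=h$, $z\ge0$ is feasible, where the data are integers and $z\in\mathbb R^n$.

Let $\Delta\ge1$ be the maximum of $1$ and the absolute values of the data. By Cramer's rule, a feasible system has a solution with $\sum_i z_i\le U:=n\cdot n!\,\Delta^n$. Hence it is feasible exactly when

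$$
Hz-h\lambda=0,\qquad \sum_i z_i+\nu-U\lambda=0,\qquad z,\nu,\lambda\ge0
$$

has a nonzero solution. Indeed, the second equation forces $\lambda>0$ in any such solution.

Dividing the equations by $U$ gives a system (9) with entries in $[-1,1]$, to which we apply Theorem 1(i). Computing $U$, the scheme and the demands takes a number of arithmetic operations and comparisons that is polynomial in the dimensions of $H$. All the numbers involved have polynomial encoding length. □

The feasibility question in Theorem 3 is the rational version of the ninth problem of Smale (1998).

### 3.4 The size of exposing vectors

A scheme of constant width can halve a probability many times. This yields an edge for which a certificate of non-adjacency fails by only an exponentially small amount.

**Theorem 4** *There is an absolute constant $C'$ with the following property. Let $L\ge1$ be an integer, let $0<\delta\le1/2$, and suppose that all demands lie in $[\delta,1-\delta]$ and $p\ge C'L/\delta$. Then $P$ has an edge with 0/1 endpoints such that every $c\in\mathbb Z^{3p}$ exposing it satisfies $\|c\|_\infty\ge2^{L-3}$.*

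*Proof* We use Sect. 3.2 with $n=3$, so $M=24$ and $z^*=7$. All steps are discrete. Put

$$
A_i=\begin{pmatrix}1&-1&0\\0&0&1\end{pmatrix}\quad(i<L),\qquad A_L=\begin{pmatrix}1&1&1\end{pmatrix}.
$$

The scheme begins with three steps of lengths $12,6,3$ and floor $-M$, whose signs we call $\pi_1,\pi_2,\pi_3$. Then come the tests for $A_1,\dots,A_L$. Between tests $i$ and $i+1$ we insert

$$
\Gamma(0,-12,0,-M),\qquad\Gamma(6,6,3,-M),
$$

and a step of length $3$ and floor $-M$, whose sign we call $\pi_{i+3}$.

Let $Z_i=4\pi_i+2\pi_{i+1}+\pi_{i+2}$. With standard signs in the comparators, the inserted steps act as

$$
3Z_i\ \longmapsto\ 3(2\pi_{i+1}+\pi_{i+2})\ \longmapsto\ 3(4\pi_{i+1}+2\pi_{i+2})\ \longmapsto\ 3Z_{i+1}.\tag{10}
$$

Indeed, the first comparator has $\alpha=\pi_i$, and the second has $(\alpha,\beta)=(\pi_{i+1},\pi_{i+2})$. Using $\tau(Z_i)$ in test $i$, we obtain a walk $\sigma(\pi)$ for every $\pi\in\{-1,1\}^{L+2}$. The reference walk is $\bar\sigma=\sigma(\mathbf 1)=-\sigma(-\mathbf 1)$.

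The scheme has $O(L)$ steps and width $288$. For a suitable $C'$, Proposition 3 realizes it. Let $u=w(\bar\sigma)$ and $v=w(-\bar\sigma)$.

For a random $\pi$, the three entries of $\mu(Z_i)$ are, in order, the probabilities of the events

$$
\pi_i\ne\pi_{i+1}=\pi_{i+2},\qquad \pi_i\ne\pi_{i+1}\ne\pi_{i+2},\qquad \pi_i=\pi_{i+1}\ne\pi_{i+2}.\tag{11}
$$

*Claim (a): $[u,v]$ is an edge.* Take a balanced random walk. It enters the first test at $3Z_1$. If it enters test $i$ at $3Z_i$, then Lemma 4(ii) shows that $Z_i$ is symmetric, $A_i\mu(Z_i)=0$, and the signs in the test are $\tau(Z_i)$. For $i<L$, the first two positions in (10) are odd functions of $Z_i$. Lemma 3, applied twice, then forces standard signs in the inserted comparators. By induction, the walk equals $\sigma(\pi)$.

Put $q_i=\Pr(\pi_i\ne\pi_{i+1})$. By (11), the equations $A_i\mu(Z_i)=0$ give $q_i=2q_{i+1}$ for $i<L$, and $q_L=q_{L+1}=0$. Hence all the $\pi_i$ are equal. The scheme is rigid, and Lemma 2 applies. ◇

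*Claim (b): every integer $c$ exposing $[u,v]$ satisfies $\|c\|_\infty\ge2^{L-3}$.* Choose $\pi_1$ uniformly. Independently, choose $J\in\{1,\dots,L\}$ with $\Pr(J\ge i)=2^{1-i}$ for $i=1,\dots,L$. Set $\pi_{i+1}=-\pi_i$ for $i\le J$ and $\pi_{i+1}=\pi_i$ for $i>J$. By (11),

$$
\mu(Z_i)=(2^{-i},2^{-i},0)\quad(i<L),\qquad\mu(Z_L)=(2^{1-L},0,0).
$$

The vectors $\pi$ and $-\pi$ have the same distribution, and all signs outside the tests are odd functions of $\pi$. By Lemma 4(i), $\mathrm E\sigma(\pi)$ vanishes except at the four unit steps of the last test, where it equals $\pm2^{1-L}$. Thus $\mathrm E\,w(\sigma(\pi))-w(0)$ has eight nonzero coordinates, each of absolute value $2^{-L}$.

Since $\pi_1\ne\pi_2$, the 0/1 point $w(\sigma(\pi))$ never lies in $[u,v]$. Its cost is therefore an integer larger than the integer $cu=cv=c\,w(0)$. Taking expectations gives

$$
1\le c\,\big(\mathrm E\,w(\sigma(\pi))-w(0)\big)\le8\cdot2^{-L}\,\|c\|_\infty .\qquad\Diamond
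$$

The two claims prove the theorem. □

*Remark 2* If all demands equal $1/2$, the proof of Proposition 1 shows that the extreme points are half-integral. By Cramer's rule, every facet is then exposed by an integer vector with entries of size $2^{O(p\log p)}$. Every edge is exposed by a sum of at most $3p$ such vectors. For these demands, the exponent in Theorem 4 is thus optimal up to a factor $O(\log p)$.

*Remark 3* A layout has $a_{t+1}=0$ only inside discrete blocks, where $x_t=y_t$. Hence Theorems 1 and 4, and the hardness reductions in Theorems 2 and 3, remain valid if (1c) is replaced by the discrete start-up constraint $a_{t+1}\ge y_{t+1}-y_t$.

## 4 The edges of $P$ for high demands

In this section we assume $d_t<1$ for all $t$ and $d_{1p}>p-1$. This is the high-demand case of Escalante et al. (2015, Sect. 4), except that we exclude demands equal to $1$. They transform that case into uncapacitated lot-sizing, so the criterion below is a counterpart for $P$ of the test of Pereira and Wolsey (2001).

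Put $D_t=t-d_{1t}$, so that $0=D_0<D_1<\dots<D_p<1$. Every feasible solution has $y=\mathbf 1$ and $a_1=1$. We describe it by

$$
I_t=t-x_{1t},\qquad F=\{t:I_t>I_{t-1}\},\qquad Y=\{t<p:a_{t+1}=1\}\cup\{p\},
$$

with $I_0=0$. Feasibility means that $I$ is nondecreasing, $I_t\le D_t$ for all $t$, and $F\subseteq Y$. By Corollary 1 of Escalante et al. (2015), a feasible solution is an extreme point exactly when $I_t=D_t$ for all $t\in F$.

Let $u\ne v$ be extreme points, with data $(I^u,F^u,Y^u)$ and $(I^v,F^v,Y^v)$. Write $F^u\triangle F^v=\{t_1<\dots<t_k\}$, and note that $I^u_{t_j}\ne I^v_{t_j}$ for all $j$. For $j\ge2$, call $t_j$ a *switch* if exactly one of $t_{j-1},t_j$ belongs to $F^u$.

**Theorem 5** *Let $d_t<1$ for all $t$ and $d_{1p}>p-1$. If $k=0$, then $u$ and $v$ are neighbors if and only if $|Y^u\triangle Y^v|=1$. If $k\ge1$, they are neighbors if and only if the following conditions hold:*

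*(i) $Y^u\triangle Y^v\subseteq F^u\triangle F^v$;*

*(ii) no period of $F^u\cap F^v$ lies between $t_1$ and $t_k$;*

*(iii) every switch belongs to $Y^u\triangle Y^v$;*

*(iv) either $k=1$ or $t_k$ is a switch.*

*Proof* For necessity, we modify $u$ and $v$ into two feasible solutions with the same sum, one of which lies outside $[u,v]$. Lemma 1 then applies.

*Case 1: some $t\in Y^u\triangle Y^v$ is not in $F^u\triangle F^v$.* Then $t\notin F^u\cup F^v$, and we may exchange the values of $a_{t+1}$. The new points lie outside $[u,v]$ unless this is the only coordinate in which $u$ and $v$ differ. This proves necessity for $k=0$, and the necessity of (i). ◇

*Case 2: (ii) or (iii) fails.* Let $t$ be a period witnessing the failure of (ii), or of (iii) if (ii) holds. Then $t_1<t\le t_k$, $t\in Y^u\cap Y^v$, and

$$
\max\{I^u_{t-1},I^v_{t-1}\}\le\min\{I^u_t,I^v_t\}.
$$

So exchanging both $I$ and $Y$ on $\{t,\dots,p\}$ preserves feasibility. One new point agrees with $u$ in $I_{t_1}$ and with $v$ in $I_{t_k}$. It lies outside $[u,v]$. ◇

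*Case 3: (ii) holds and (iv) fails.* Say $t_{k-1},t_k\in F^u$. Let $t^+$ be the first period of $F^u\cap F^v$ after $t_k$, or $p+1$ if there is none. On $\{t_k,\dots,t^+-1\}$, subtract $D_{t_k}-D_{t_{k-1}}$ from $I^u$ and add it to $I^v$. If $t_k<p$, also exchange the values of $a_{t_k+1}$. Before the change, $I^u=D_{t_k}$ on this interval, and $I^v$ is constant and smaller than $D_{t_{k-1}}$ there. Hence both new points are feasible. The modified $u$ differs from $u$ but agrees with it in $I_{t_1}$, so it lies outside $[u,v]$. ◇

For sufficiency, take a random extreme point with mean $(u+v)/2$. By (2), it always satisfies $I_t=I_{t-1}$ for $t\notin F^u\cup F^v$, and $I_t=D_t$ for $t\in F^u\cap F^v$. Likewise, $a_{t+1}$ is constant for $t\notin Y^u\triangle Y^v$. This settles the case $k=0$.

Let $k\ge1$. Then $I=I^u=I^v$ before $t_1$, and $I_{t_1}\in\{I_{t_1-1},D_{t_1}\}=\{I^u_{t_1},I^v_{t_1}\}$. These two values define events $\Omega^u$ and $\Omega^v$, each of probability $1/2$. We show by induction on $t$ that $I_t=I^u_t$ on $\Omega^u$ and $I_t=I^v_t$ on $\Omega^v$. Only the periods $t=t_j$ with $j\ge2$ need an argument.

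By (iv), there is a first switch $t'\ge t$. By symmetry, assume $t'\in F^v$. Condition (ii) gives

$$
\gamma:=I^v_{t'-1}=I^v_{t-1}<I^u_{t-1}.
$$

By induction, $I_{t'-1}\ge I_{t-1}\ge\gamma$ always. By (iii), $t'<p$ and $\mathrm Ea_{t'+1}=1/2$. In the chain

$$
I_{t'}-I_{t'-1}\le(D_{t'}-I_{t'-1})\,a_{t'+1}\le(D_{t'}-\gamma)\,a_{t'+1},
$$

both ends have mean $(D_{t'}-\gamma)/2$. So equality always holds. Thus $a_{t'+1}=1$ implies $I_{t'-1}=\gamma$, which is possible only on $\Omega^v$. Comparing probabilities, we get $\{a_{t'+1}=1\}=\Omega^v$.

If $t=t'$, equality in the chain gives the induction step. If $t<t'$, then $t\in F^u$ and $I_t=\gamma=I^v_t$ on $\Omega^v$. The mean of $I_t$ and the bound $I_t\le D_t$ then force $I_t=D_t=I^u_t$ on $\Omega^u$.

Finally, let $t\in Y^u\triangle Y^v$. By (i), we may assume $t\in F^u\setminus F^v$. Then $a_{t+1}=1$ on $\Omega^u$, and its mean forces $a_{t+1}=0$ on $\Omega^v$. The random point therefore equals $u$ on $\Omega^u$ and $v$ on $\Omega^v$, and Lemma 1 completes the proof. □

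The criterion can be checked in $O(p)$ operations, and it shows that the graph of $P$ is the same for all demands in this range. Moreover, two feasible solutions always certify non-adjacency here, in contrast with Remark 1.

## 5 Conclusions and open problems

The partial adjacency results of Escalante et al. (2015) extend to a complete combinatorial criterion when all demands are below $1$ and $d_{1p}>p-1$. For general demands, a complete criterion must decide arbitrary linear systems, and objective functions with polynomially bounded integer coefficients do not expose all the edges.

Three questions remain open. First, our reductions need many idle periods, and we do not know whether adjacency is $\mathsf P$-hard when $p-d_{1p}$ is bounded by a constant larger than $1$. Second, the blocks are tied together by the start-up variables, so our proofs do not cover the face $a=\mathbf 1$, which models constant-capacity lot-sizing without start-ups. Third, for demands equal to $1/2$, a factor $\log p$ separates the exponents in Theorem 4 and Remark 2.

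## Appendix: An example

We illustrate the comparator (6) for $n=1$. Here $M=12$, $\theta=6$, $r=-3$ and $s=-9$, so the five lengths are $72,36,144,75,27$. The table lists the positions under the standard signs. The same quantity $\eta\in[-2,2]$ is to be added to every position in a row.

| $z$ | Entry | Step 1 | Step 2 | Step 3 | Step 4 | Step 5 |
|---|---|---|---|---|---|---|
| $3$ | $9$ | $-63$ | $-99$ | $45$ | $-30$ | $-3$ |
| $1$ | $3$ | $-69$ | $-33$ | $111$ | $36$ | $9$ |
| $-1$ | $-3$ | $69$ | $33$ | $-111$ | $-36$ | $-9$ |
| $-3$ | $-9$ | $63$ | $99$ | $-45$ | $30$ | $3$ |
| Floor | | $-72$ | $-102$ | $-114$ | $-72$ | $-9+\gamma$ |

The comparator performs the cycle $1\to3\to-1\to-3\to1$ and preserves $\eta$. The only floor that can be violated is the last one, which requires $\eta\ge\gamma$ when $z=-1$. Four such comparators inspect each value of $z$ once and restore the original position.
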